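# Inconsistency of the Cramér–von Mises goodness-of-fit test for copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér–von Mises test of Genest and Rémillard compares the empirical copula with a fitted copula at the observed points only. It is shown here that every copula $C_0$, in every dimension $d\ge2$, agrees with some other copula on the whole support of the latter. This "impostor" can be taken at uniform distance at least $1/6$ from $C_0$, and at the largest possible distance when $d=2$. An impostor is never absolutely continuous, and the two copulas cannot both have continuous mixed derivatives up to order $d-1$. Order $d-2$ is attained when $C_0$ is the independence copula. For smooth families with positive densities, fixed alternatives are then constructed against which the limiting power of the parametric bootstrap test is arbitrarily close to its level. This is done for minimum distance estimation in any dimension, and for regular estimators based on Kendall's, Spearman's or van der Waerden's coefficient when $d=2$. For the Gaussian family with van der Waerden correlations, there are alternatives at a fixed distance from the model whose limiting power decreases exponentially with $d$.

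*MSC:* 62H15; 62H05; 62F40

*Keywords:* Consistency; Copula; Cramér–von Mises statistic; Goodness-of-fit test; Parametric bootstrap

## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a continuous $d$-variate distribution with copula $C$, and the hypothesis
$$H_0:\ C\in\mathcal C=\{C_\theta:\theta\in\mathcal O\},$$
where $\mathcal O\subset\mathbb R^p$ is open. Applying the marginal distribution functions to $X_i$ gives an unobservable vector $U_i$ with law $C$. Let $\hat U_i$ be the vector of ranks of $X_i$ divided by $n+1$, and let $C_n$ be the empirical distribution function of $\hat U_1,\dots,\hat U_n$. Throughout, $d\ge2$, a copula is identified with its probability measure, $\|\cdot\|$ is the uniform norm and $\Pi(u)=u_1\cdots u_d$.

### 1.1. *The Cramér–von Mises test*

Given a rank-based estimator $\theta_n$, Genest and Rémillard [3, Section 5] propose the statistic
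$$\mathfrak S_n=n\int(C_n-C_{\theta_n})^2\,dC_n=\sum_{i=1}^n\{C_n(\hat U_i)-C_{\theta_n}(\hat U_i)\}^2 .$$
The statistic is recomputed on $N$ samples of size $n$ drawn from $C_{\theta_n}$. The hypothesis is rejected at level $\alpha\in(0,1)$ if at most $\alpha N$ of these values exceed $\mathfrak S_n$. It is assumed below that $N\to\infty$ with $n$, while $d$ stays fixed.

### 1.2. *Motivation and earlier work*

The theorems of [3] concern the level of this test. The natural complement would be a proof that every fixed alternative is eventually detected, and the test is commonly regarded as consistent in this sense; see, e.g., [4]. However, the population counterpart of $\mathfrak S_n/n$ is
$$\varrho(C,C_0)=\int(C-C_0)^2\,dC,$$
which ignores any discrepancy outside the support of $C$.

When $d=2$ and $C_0=\Pi$, this is Hoeffding's coefficient. Hoeffding [5] showed that it detects dependence for laws with a density, and Yanagimoto [9] found a dependent law with continuous margins for which it vanishes. Even-Zohar [2] gave further examples, and noted that a mirror image makes Spearman's rho and Kendall's tau vanish as well. Yanagimoto's idea of sweeping mass onto monotone curves is used below, as is the mirror image.

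These examples concern bivariate independence and have discontinuous partial derivatives. They leave open whether the defect occurs for other models, whether smoothness removes it, and what the power is once a parameter is estimated.

### 1.3. *Objective and outline*

The aim of this paper is to determine how far the results of [3] can be extended toward consistency. Section 2 shows that the equation $\varrho(C,C_0)=0$ has a solution $C\ne C_0$ for every copula $C_0$. Section 3 finds the smallest order of continuous mixed derivatives that excludes such pairs, namely $d-1$. Section 4 derives the limiting power of the test, and Section 5 treats the Gaussian test which serves as the illustration in [3]. Proofs are collected in the appendices.

## 2. Existence of impostors

***Definition 1.*** *A copula $C$ is said to mimic a copula $C_0$ if $\varrho(C,C_0)=0$, i.e., if $C=C_0$ on the support of $C$. If in addition $C\ne C_0$, it is called an impostor of $C_0$.*

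The first result, proved in Appendix A, requires no condition on $C_0$.

**Theorem 1.** *Let $C_0$ be any $d$-variate copula.*

(a) *For each $a\in(0,1)$, some copula $C$ with $C(a,1-a,1,\dots,1)=0$ mimics $C_0$.*

(b) *If $d=2$, then for each $a\in[0,1]$ the functions*
$$C_a^-(u,v)=\min\{C_0(u,v),\,(u-a)_++(v-1+a)_+\},$$
$$C_a^+(u,v)=\max\{C_0(u,v),\,u\wedge a+v\wedge a-a\}$$
*are copulas which mimic $C_0$. Some member of these two families maximizes $\|C-C_0\|$ over all copulas $C$.*

(c) *In every dimension, $C_0$ has an impostor $C$ with $\|C-C_0\|\ge1/6$.*

***Remark 1.*** *For $C_0=\Pi$, the copula $C^-_{1/2}$ is the hyperbolic example of* [2].

Under a composite hypothesis, the impostor must also lead the estimator to the parameter of $C_0$. In the bivariate case, any finite number of moments can be controlled for this purpose, as shown in Appendix B.

**Proposition 1.** *Let $C_0$ be a bivariate copula with a positive density, and let $\psi:(0,1)^2\to\mathbb R^q$ be continuous, with linearly independent components. Given $\varepsilon>0$, for every sufficiently small $b\in\mathbb R^q$ there is an impostor $C$ of $C_0$, within $\varepsilon$ of $C_0$ in total variation, such that $C-C_0$ has compact support in $(0,1)^2$ and*
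$$\int\psi(u)\{C(u)-C_0(u)\}\,du=b .$$

## 3. The smoothness threshold

Work on the empirical copula process usually assumes continuous first-order partial derivatives; see [7]. One might hope that smoothness of this order excludes impostors. This turns out to be true only when $d=2$.

***Definition 2.*** *A copula $C$ belongs to the class $\mathcal D_k$ if, for every $A\subset\{1,\dots,d\}$ with at most $k$ elements, the mixed derivative $\partial_AC=(\prod_{j\in A}\partial_j)C$ exists and is continuous on $(0,1)^d$.*

The following result is proved in Appendix C.

**Theorem 2.**

(a) *Suppose that $C$ mimics $C_0$. If $C$ is absolutely continuous, or if both copulas belong to $\mathcal D_{d-1}$, then $C=C_0$.*

(b) *The copula $\Pi$ has an impostor in $\mathcal D_{d-2}$. For $d\ge3$, it can be chosen arbitrarily close to $\Pi$ in total variation, invariant under $u_1\mapsto1-u_1$, and with its last $d-1$ coordinates independent.*

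***Remark 2.*** *The set of copulas is compact, so whatever the estimator, $\liminf\mathfrak S_n/n$ is almost surely at least the minimum of $\varrho(C,\cdot)$ over the closure of $\mathcal C$. By part* (a), *the statistic thus grows linearly under every absolutely continuous alternative outside this closure.*

## 4. Power of the parametric bootstrap test

Fix $\theta_0\in\mathcal O$, write $C_0=C_{\theta_0}$, and assume the following.

***Condition I.*** *Every $C_\theta$ has a density, and the family is differentiable in quadratic mean at $\theta_0$, with score (row) vector $\dot l$.*

***Condition II.*** *The density $c_0$ of $C_0$ is positive on $(0,1)^d$, and $C_0\in\mathcal D_1$.*

Condition I implies that $\theta\mapsto C_\theta$ is differentiable at $\theta_0$ in the uniform norm. Its derivative is the continuous function $\dot C(z)=\int_{[0,z]}\dot l\,dC_0$. For a sample from $C$, write
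$$\mathbb G_nf=n^{-1/2}\sum_{i=1}^n\Big\{f(U_i)-\int f\,dC\Big\},$$
and let $\mathbb G_C$ be the $C$-Brownian bridge indexed by $L^2(C)$.

***Definition 3.*** *The estimator $\theta_n$ is linear at $C$ if, for samples from $C$,*
$$n^{1/2}(\theta_n-\theta_0)=\mathbb G_nL_C+o_P(1)$$
*for some centered $L_C\in L^2(C)$. It is regular if it is linear at $C_0$ and $\int L_{C_0}\dot l\,dC_0$ is the identity matrix.*

The last identity is the regularity requirement of [3, Remark 3]. For $z\in(0,1)^d$, set
$$e_z(u)=\mathbf 1(u\le z)-\sum_{j=1}^d\partial_jC_0(z)\mathbf 1(u_j\le z_j).$$
The next result, proved in Appendix D, involves no derivative of the alternative $C$.

**Theorem 3.** *Assume Conditions* I *and* II, *and let $\theta_n$ be regular. If $C$ mimics $C_0$ and $\theta_n$ is linear at $C$, then under $C$,*
$$\mathfrak S_n\rightsquigarrow\mathfrak S(C)=\int Z^2\,dC,\qquad Z(z)=\mathbb G_C\{e_z-\dot C(z)L_C\}.$$
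*The upper $\alpha$-quantile $q_\alpha$ of $\mathfrak S(C_0)$ is positive, and the power of the test converges to*
$$\beta(C)=\mathrm P\{\mathfrak S(C)>q_\alpha\}<1 .$$

A simple hypothesis corresponds to $p=0$. For every $C_0$ satisfying Condition II, the test of $C=C_0$ is therefore inconsistent against an alternative at distance at least $1/6$. When $d=2$, it is inconsistent against a most distant alternative.

For composite hypotheses, two kinds of estimators from [3, Section 4.2] are considered.

***Example 1.*** *A minimum distance estimator minimizes $\sum_i\{C_n(\hat U_i)-C_\theta(\hat U_i)\}^2$ over $\mathcal O$, up to $1/n$. As in* [3], *it is then assumed that $\int\dot C^\top\dot C\,dC_0$ is non-singular and that $\inf\{\|C_\theta-C_0\|:|\theta-\theta_0|>\eta\}>0$ for all $\eta>0$.*

***Example 2.*** *Let $r_n$ be a vector of pairwise Kendall, Spearman or van der Waerden coefficients, with population value $r(C)$. A moment estimator has the form $\theta_n=g(r_n)$, where $g$ is differentiable at $r(C_0)$ and $g\{r(C_0)\}=\theta_0$.*

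The proof of the following result is given in Appendix E.

**Theorem 4.** *Assume Conditions* I *and* II, *and suppose that either*

(a) *$\theta_n$ is a minimum distance estimator as in Example* 1; *or*

(b) *$d=2$, $c_0$ is continuous on $(0,1)^2$, and $\theta_n$ is a regular moment estimator.*

*Then for every $\varepsilon>0$, there is a fixed copula $C\notin\mathcal C$ under which the power of the test converges to a limit smaller than $\alpha+\varepsilon$.*

## 5. An illustration

As in [3, Section 5], let $\mathcal C$ be the family of Gaussian copulas with non-singular correlation matrix. The correlations are estimated by the van der Waerden coefficients
$$\sum_{i=1}^nJ(\hat U_{ij})J(\hat U_{ik})\Big/\sum_{i=1}^nJ\Big(\frac i{n+1}\Big)^2, \tag{1}$$
where $J=\Phi^{-1}$ is the standard normal quantile function. Here the power can fall far below the level, as shown in Appendix F.

**Theorem 5.** *Consider the Gaussian test with estimator* (1).

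(a) *For every $d\ge2$ and $\varepsilon>0$, there is a non-Gaussian copula in $\mathcal D_{d-2}$ whose limiting power is smaller than $\alpha+\varepsilon$.*

(b) *There are absolute constants $\varepsilon_0>0$ and $\rho<1$, and a constant $K_\alpha$, such that for every $d\ge2$, some copula $C$ satisfies*
$$\inf_\theta\|C-C_\theta\|\ge\varepsilon_0\qquad\text{and}\qquad\beta(C)\le K_\alpha\rho^d .$$

***Remark 3.*** *This result also limits what can be proved for smooth alternatives. The test depends on the data through ranks only, and ties have probability zero under any copula. For fixed $n$, its power is therefore continuous in $C$. Now $C$ is a uniform limit of copulas with positive polynomial densities, e.g., mixtures of $\Pi$ with its Bernstein approximations. Hence there is a sequence of such copulas, one for each $n$ and all at distance at least $\varepsilon_0/2$ from the model, along which the power tends to $\beta(C)\le K_\alpha\rho^d$.*

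## 6. Conclusion

The validity of the bootstrap for $\mathfrak S_n$ cannot be complemented by a general consistency theorem. No copula is identified by the underlying discrepancy, and for $d\ge3$, continuous partial derivatives do not suffice to restore identification. The defect lies in the integrator $dC_n$. Integration with respect to Lebesgue measure, as considered for independence in [1], gives a discrepancy that vanishes only if $C=C_0$.

Some cases are not settled here. Theorem 2(b) is proved for $\Pi$ only, and moment estimators in dimension $d\ge3$ are treated for the Gaussian family only. When $d=2$, Proposition 1 can keep $\theta_0$ a root of the population pseudo-likelihood equation, provided the score is twice continuously differentiable. To apply Theorem 3 to that estimator, however, its linearity at the impostor must be checked for the family at hand.

## Appendix A. Proof of Theorem 1

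**Lemma 1.** *Let $(X,Y)$ be distributed as a copula $H$, and fix $b\in(0,1)$. For $x\in[0,b]$, set*
$$g(x)=\min\{s:\ s-H(x,s)\ge1-b\}.$$
*Then $g$ is non-decreasing with values in $[1-b,1]$, and for $x\le b$ and $s\in[0,1]$,*
$$\mathrm P\{X\le x,\ Y\vee g(X)\le s\}=\min\{H(x,s),(s-1+b)_+\}. \tag{A.1}$$

**Proof.** The function $s-H(x,s)=\mathrm P(X>x,Y\le s)$ is continuous, non-decreasing in $s$ and non-increasing in $x$. It is at most $s$, and it equals $1-x\ge1-b$ at $s=1$. This gives the first claim, and both sides of (A.1) vanish for $s<1-b$.

For $s\ge1-b$, one has $g(x)\le s$ if and only if $H(x,s)\le s-1+b$. These $x$ form an interval $[0,x_s]$. As $H(b,s)\ge s-1+b$, continuity gives $H(x_s,s)=s-1+b$. The left side of (A.1) equals $H(x\wedge x_s,s)$, whence the result. $\square$

Thus on the event $\{X\le b\}$, the variable $Y\vee g(X)$ is distributed as Lebesgue measure on $[1-b,1]$. Applying the lemma to $(X,1-Y)$ gives a non-increasing $h$ such that, on the same event, $Y\wedge h(X)$ is distributed as Lebesgue measure on $[0,b]$.

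*Part* (a). Let $U=(U^1,\dots,U^d)$ have law $C_0$. Taking $X=U^1$ and $b=a$, define on $\{u_1\le a\}$
$$\pi_1(u)=\big(u_1,\ u_2\vee g_2(u_1),\dots,u_d\vee g_d(u_1)\big),$$
where $g_k$ corresponds to $Y=U^k$. Taking $X=U^2$ and $b=1-a$, define similarly on $\{u_2\le1-a\}$
$$\pi_2(u)=\big(u_1\vee g_1(u_2),\ u_2,\ u_3\wedge h_3(u_2),\dots,u_d\wedge h_d(u_2)\big).$$
Let $\mu_i$ be the image under $\pi_i$ of the restriction of $C_0$ to the domain of $\pi_i$. The two domains may overlap.

The first margin of $\mu_1$ is Lebesgue measure on $[0,a]$, and its other margins are Lebesgue measure on $[1-a,1]$. For $\mu_2$, the corresponding intervals are $[a,1]$ and $[0,1-a]$. Hence $C=\mu_1+\mu_2$ is a copula, and $C(a,1-a,1,\dots,1)=0$.

Let $z=\pi_1(u)$ with $u_1<a$. Then $\mu_2[0,z]=0$. On $\{U^1\le z_1\}$, one has $g_k(U^1)\le z_k$ for $k\ge2$, so $\pi_1(U)\le z$ is equivalent to $U\le z$. Thus $C(z)=C_0(z)$.

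Next let $z=\pi_2(u)$ with $u_2<1-a$. Then $\mu_1[0,z]=0$. On $\{U^2\le z_2\}$, one has $g_1(U^2)\le z_1$ and $h_k(U^2)\ge z_k$ for $k\ge3$. On this event, therefore,
$$U^1\vee g_1(U^2)\le z_1\iff U^1\le z_1,\qquad U^k\wedge h_k(U^2)<z_k\iff U^k<z_k .$$
The margins of $\mu_2$ and $C_0$ have no atoms, so again $C(z)=C_0(z)$. Consequently, $C=C_0$ holds $C$-almost everywhere.

*Part* (b). The cases $a\in\{0,1\}$ give $C_0$ itself. Otherwise, by (A.1), the copula just constructed is
$$\min\{C_0(u\wedge a,v),(v-1+a)_+\}+\min\{C_0(u,v\wedge(1-a)),(u-a)_+\}.$$
This clearly equals $C_a^-(u,v)$ if $u\le a$ or $v\le1-a$. In the remaining case, both expressions equal $u+v-1$ by the Fréchet–Hoeffding lower bound.

The reflection which sends a copula $D$ to $u-D(u,1-v)$ reflects supports and preserves distances, so it preserves mimicry. Reflecting $C_0$, applying the construction and reflecting back yields $C_a^+$.

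For any copula $D$ and $a=u\wedge v$,
$$D(u,v)-C_0(u,v)\le a-C_0(a,a)=C_a^+(a,a)-C_0(a,a).$$
By reflection, $C_0-D\le\max_a\|C_a^--C_0\|$. This proves the maximality claim.

*Part* (c). For $d=2$, the copulas $C^\pm_{1/2}$ take the values $1/2$ and $0$ at $(1/2,1/2)$, so one of them is at distance at least $1/4$ from $C_0$.

For $d\ge3$, two of the indicators $\mathbf 1(U^j\le1/2)$, $j\le3$, always agree. A given pair agrees with probability $2\,\mathrm P(U^j\le1/2,U^k\le1/2)$. Hence $\mathrm P(U^j\le1/2,U^k\le1/2)\ge1/6$ for some pair. Relabel the coordinates and apply (a) with $a=1/2$.

## Appendix B. Proof of Proposition 1

The construction is first localized. Let $B\subset(0,1)^2$ be a closed square of $C_0$-mass $m$. The restriction of $C_0$ to $B$ has distribution function $mD(F_1,F_2)$, where $D$ is a copula and the distribution functions $F_1,F_2$ map the sides of $B$ homeomorphically onto $[0,1]$. Replacing $D$ by the copula $D_a^\pm$ of Theorem 1(b) preserves the margins, and adds to $C_0$ the function
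$$\Delta^\pm_{B,a}=m\,(D_a^\pm-D)(F_1,F_2).$$
This function has constant sign $\pm$ and is continuous in $a$. It is zero for $a=0$, and non-zero for $a=1/2$ because $0<D(1/2,1/2)<1/2$. It vanishes outside the interior of $B$ and on the support of the new measure. Such changes, made in disjoint squares, therefore produce a copula that mimics $C_0$.

By linear independence, there are points $z_1,\dots,z_q$ for which the matrix $(\psi_i(z_j))$ is invertible. After a linear transformation of $\psi$ and $b$, it is the identity matrix $(\delta_{ij})$. Choose disjoint squares $B_0,\dots,B_q$ of total mass below $\varepsilon$, such that $|\psi_i-\delta_{ij}|\le1/(3q)$ on $B_j$ for $i,j\ge1$.

Let $\kappa>0$ be smaller than all the numbers $|\int\Delta^\pm_{B_j,1/2}|$, and let $a_j^\pm$ be the first $a$ at which $|\int\Delta^\pm_{B_j,a}|=\kappa$. For $s\in[-1,1]$, let $\Delta_j^s$ be $\Delta^\pm_{B_j,a}$ with $a=|s|a_j^\pm$, the sign being that of $s$. Finally, fix a non-zero $\Delta_0=\Delta^+_{B_0,a}$ with $|\int\psi_i\Delta_0|\le\kappa/6$ for all $i$.

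If $|b|\le\kappa/6$, the $i$th component of the continuous map
$$(s_1,\dots,s_q)\mapsto\int\psi\,\Big(\Delta_0+\sum_{j=1}^q\Delta_j^{s_j}\Big)-b$$
differs from $\int\Delta_i^{s_i}$ by at most $2\kappa/3$. It is thus positive when $s_i=1$ and negative when $s_i=-1$. By the Poincaré–Miranda theorem, the map has a zero. The corresponding copula has the required properties, and it differs from $C_0$ on $B_0$.

## Appendix C. Proof of Theorem 2

*Part* (a), *absolutely continuous case.* Let $c$ be the density of $C$, and $c_0$ that of the absolutely continuous part of $C_0$. The set $E=\{c>0,\ C=C_0\}$ differs from $\{c>0\}$ by a Lebesgue null set. Almost every $x\in E$ is a density point of $E$ at which the measure $C-C_0$ has derivative $c(x)-c_0(x)$ along cubes containing $x$.

Fix such an $x$. The points $y\in x+[-r,0]^d$ for which some vertex of $y+[0,r]^d$ lies outside $E$ form a set of measure $o(r^d)$. Hence there are arbitrarily small cubes containing $x$ with all their vertices in $E$. By inclusion–exclusion, $C$ and $C_0$ give these cubes the same mass, so $c(x)=c_0(x)$. Therefore $C\le C_0$ as measures, and equality follows because both have mass one.

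*Part* (a), *smooth case.* Let $S$ be the support of $C$ in the open cube. Fix $j$ and write points as $(y,s)$, with $s$ the $j$th coordinate. Let $G(y,s)$ be the mixed derivative of $C$ in the other $d-1$ coordinates. For boxes $B$ with closure in $(0,1)^{d-1}$,
$$C(B\times(s,t])=\int_B\{G(y,t)-G(y,s)\}\,dy .$$
Thus $G(y,\cdot)$ is continuous and non-decreasing. It defines an atomless measure $m_y$, and $C(dy,ds)=m_y(ds)\,dy$. For almost every $y$, $m_y$ is carried by the section $S_y$.

An open set that meets $S$ has positive mass, so it contains uncountably many points of $S$ on some line in direction $j$. Hence the points at which $S$ accumulates along such a line are dense in $S$. It follows that if a function $f$ vanishes on $S$ and $\partial_jf$ is continuous, then $\partial_jf$ vanishes on $S$.

Apply this fact to $C-C_0$ for $j=1,\dots,d-1$ in turn. Now take $j=d$, and define $G^0$ and $m_y^0$ from $C_0$ in the same way. Then $G=G^0$ on $S$. If $[s,t]\subset(0,1)$ meets $S_y$, let $s'$ and $t'$ be the extreme points of the intersection. For almost every $y$, all such intervals satisfy
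$$m_y[s,t]=m_y[s',t']=m_y^0[s',t']\le m_y^0[s,t].$$
Once more $C\le C_0$ as measures, so $C=C_0$.

*Part* (b). For $d=2$, Theorem 1 suffices. Let $d\ge3$ and write $x_j=1-u_j$ for $j\ge2$. The proof has three steps.

*Step 1: two auxiliary functions.* For $r>0$, let $V(r)$ be the integral of $\exp(-\sum_{j\ge3}jx_j)$ over $\{x_3,\dots,x_d>0:\sum_{j\ge3}x_j\le r\}$. This function is analytic, $V'>0$ and $V(1)<1$. With $\Lambda=2/V(1)$, define on $(0,\infty)^{d-1}$
$$v=\Lambda x_2\exp\Big(\sum_{j\ge3}jx_j\Big),\quad w=\Lambda V\Big(\sum_{j\ge3}x_j\Big),\quad\xi=\log(1+v),\quad\eta=(1+v)w .$$
These functions have the following properties.

(i) All first partial derivatives of $\xi$ and $\eta$ are positive.

(ii) The set $\{\xi+\eta<1\}$ lies in $(0,1)^{d-1}$, because $v<2$ and $w<1$ there. Lebesgue measure on this set is mapped by $(\xi,\eta)$ to a multiple of Lebesgue measure on the triangle. Indeed, $\{v\le v_0,w\le w_0\}$ has measure $v_0w_0/\Lambda^2$ for $w_0\le1$, and $(v,w)\mapsto(\xi,\eta)$ is a bijection of the quadrant with Jacobian one.

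(iii) The Jacobian of $(\xi,\eta)$ in any two variables $x_k,x_l$, $k<l$, is non-zero. It equals $\Lambda vV'/x_2$ if $k=2$, and $(k-l)\Lambda vV'$ otherwise.

(iv) On each half-line parallel to an axis, $\eta-\xi$ is analytic and tends to infinity, so its zeros are isolated.

*Step 2: the copula.* Fix $\delta\in(0,1/4)$ and write $u_1=1/4+\delta s$. Set $Y=\xi(x)$ and $W=1-\eta(x)$, and consider the region $H=\{Y<s<W\}$. Starting from $\Pi$, move each point of $H$ by replacing $s$ with whichever of $Y$ and $W$ is nearer to $1/2$. Thus $Y$ is chosen when $Y+W>1$, i.e., when $\xi>\eta$. Call the resulting law $C$.

Only the first margin needs to be checked. By (ii), $(Y,s,W)$ has constant density on $\{0<Y<s<W<1\}$. Up to that constant, the density of $s$ before the move is $s(1-s)$. After the move, its density at $s<1/2$ is
$$\int_{1-s}^1(t-s)\,dt+\int_0^s(s-t)\,dt=s(1-s),$$
where the two terms correspond to the choices $Y=s$ and $W=s$. The case $s>1/2$ is symmetric. Hence $C$ is a copula. It differs from $\Pi$ because it gives no mass to $H$.

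Let $(s,x)\notin H$. A moved point $(s',x')$ can affect the distribution function at $(s,x)$ only if $x'\ge x$ and $Y(x')\le s\le W(x')$. By (i), however, either $s\le Y(x)\le Y(x')$ or $s\ge W(x)\ge W(x')$. Such points thus satisfy $s\in\{Y(x'),W(x')\}$ and form a null set. Hence $C=\Pi$ off $H$, and $C$ mimics $\Pi$.

*Step 3: smoothness.* As measures, $C=\Pi-\Pi|_H+\sigma_1+\sigma_2$, where $\sigma_1$ and $\sigma_2$ are carried by the hypersurfaces $\{s=\xi\}$ and $\{s=1-\eta\}$. Their projections on $x$ have density $\delta(1-\xi-\eta)_+$, restricted to $\{\xi>\eta\}$ and $\{\xi<\eta\}$, respectively.

Fix $A$ with $|A|\le d-2$. It suffices to write the distribution function of each of these measures as
$$\int_{[0,u_A]}f(y_A,u_{A^c})\,dy_A$$
with $f$ continuous on $[0,1)^d$. For $\Pi|_H$, $f(u)$ is the volume of the part below $u_{A^c}$ of the section of $H$ at $u_A$. It is continuous by dominated convergence, since each hypersurface meets a line parallel to an axis at most once.

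For $\sigma_i$, choose distinct $k,l\notin A$ and put $B=A^c\setminus\{k\}$. By (i), the hypersurface is a graph $u_k=\gamma(u_A,u_B)$ over an open set, and $\gamma$ has non-zero partial derivatives. The projection of $\sigma_i$ on $(u_A,u_B)$ has a density $m$. On that open set, $m$ is locally bounded, and it is continuous except where $\xi=\eta$. One can take
$$f(u)=\int m(u_A,y_B)\,\mathbf 1\{y_B\le u_B,\ \gamma(u_A,y_B)\le u_k\}\,dy_B .$$
When $u$ stays in a compact subset of $[0,1)^d$, only a compact part of the hypersurface contributes, so the integrand is bounded. By dominated convergence, $f$ is continuous provided that, for each $u$, the sets $\{\gamma=u_k\}$ and $\{\xi=\eta\}$ are null in $y_B$.

Both sets meet each line in direction $l$ in a countable set. For the first, this holds because $\partial_l\gamma\ne0$. For the second, follow the corresponding curve on the hypersurface. If $1\in\{k,l\}$, exactly one of the $x_j$ varies and (iv) applies. Otherwise $s$ is constant, so one of $\xi,\eta$ is constant, and the other has a non-zero derivative by (iii). This proves that $C\in\mathcal D_{d-2}$.

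Finally, $C-\Pi$ vanishes unless $u_1\in(1/4,1/4+\delta)$. The mirror image of the move under $u_1\mapsto1-u_1$ can therefore be made at the same time. The result is a symmetric impostor in $\mathcal D_{d-2}$, within $2\delta$ of $\Pi$ in total variation, whose last $d-1$ coordinates are unchanged.

## Appendix D. Proof of Theorem 3

Write $Y_n(z)=\mathbb G_ne_z$ and, for $h\in\mathbb R^p$,
$$M_n(h)=\sum_{i=1}^n\{C_n(\hat U_i)-C_{\theta_0+h/\sqrt n}(\hat U_i)\}^2 .$$

**Lemma 2.** *Under Conditions* I *and* II, *if $C$ mimics $C_0$, then for samples from $C$, uniformly for $h$ in bounded sets,*
$$M_n(h)=\int(Y_n-\dot Ch)^2\,dC+o_P(1).$$

**Proof.** Let $B_n$ be the empirical distribution function of $U_1,\dots,U_n$. Almost surely, $C_n(\hat U_i)=B_n(U_i)$ and $C(U_i)=C_0(U_i)$. Hence
$$n^{1/2}\{C_n(\hat U_i)-C_0(\hat U_i)\}=n^{1/2}(B_n-C)(U_i)-n^{1/2}\{C_0(\hat U_i)-C_0(U_i)\}.$$
Write this as $Y_n(U_i)+R_{ni}$. Up to $O(n^{-1/2})$, $n^{1/2}(\hat U_{ij}-U_{ij})$ is the $j$th marginal empirical process evaluated at $U_{ij}$. Since $C_0$ is Lipschitz, $\max_i|R_{ni}|=O_P(1)$. Since $C_0\in\mathcal D_1$, the maximum over those $i$ with $U_i\in[\varepsilon,1-\varepsilon]^d$ is $o_P(1)$. The other indices make up a proportion at most $2d\varepsilon+o_P(1)$. Thus $n^{-1}\sum R_{ni}^2=o_P(1)$.

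Differentiability in $\theta$ and continuity of $\dot C$ now give
$$M_n(h)=\int(Y_n-\dot Ch)^2\,dB_n+o_P(1).$$
By Donsker's theorem, $Y_n$ converges in the uniform norm to a tight process with bounded continuous paths. With probability close to one, it is thus uniformly close to one of finitely many bounded continuous functions. The law of large numbers then allows $dB_n$ to be replaced by $dC$. $\square$

Taking $h=n^{1/2}(\theta_n-\theta_0)$ yields $\mathfrak S_n\rightsquigarrow\mathfrak S(C)$. The limit is a sum $\sum\lambda_i\chi^2_i$ of independent chi-square variables with summable weights $\lambda_i\ge0$. It therefore has no atom in $(0,\infty)$, and it falls in every interval $[0,\varepsilon]$ with positive probability.

Under $C_0$, the weights are not all zero. Otherwise, $Z(z)$ would vanish almost surely at $p+1$ distinct points $z$. Take a non-trivial linear combination of these points which annihilates $\dot C(z)$. Since $c_0>0$, the same combination of the indicators $\mathbf 1(\cdot\le z)$ would be almost everywhere a sum of functions of one variable. Applying $\partial_1\cdots\partial_d$ in the sense of distributions would give a vanishing combination of distinct Dirac masses, which is impossible. Thus the distribution function $F_0$ of $\mathfrak S(C_0)$ is continuous, it is strictly increasing on $[0,\infty)$, and $q_\alpha>0$.

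The bootstrap is handled through Le Cam's Third Lemma, as in [3]. The margins do not depend on $\theta$, so $\dot l$ is orthogonal to functions of one coordinate. Hence
$$\int e_z\dot l\,dC_0=\dot C(z). \tag{D.1}$$
By regularity, $e_z-\dot C(z)L_{C_0}$ is then orthogonal to $\dot l$. Local asymptotic normality and the Third Lemma [8, Chapters 6 and 7] imply that $\mathfrak S_n\rightsquigarrow\mathfrak S(C_0)$ under $\theta_0+h_n/\sqrt n$, for every bounded sequence $h_n$.

Under $C$, the sequence $n^{1/2}(\theta_n-\theta_0)$ is tight. The bootstrap distribution function therefore converges uniformly to $F_0$ in probability. As $N\to\infty$, the $P$-value equals $1-F_0(\mathfrak S_n)+o_P(1)$. The power thus tends to $\mathrm P\{\mathfrak S(C)>q_\alpha\}<1$.

## Appendix E. Proof of Theorem 4

**Lemma 3.** *Assume Conditions* I *and* II, *and let $C^k$ be impostors of $C_0$ converging to $C_0$ in total variation. Suppose that $\theta_n$ is as in Example* 1, *or that it is a regular moment estimator and $r(C^k)=r(C_0)$. Then Theorem* 3 *applies to $C^k$ for large $k$, and $\beta(C^k)\to\alpha$.*

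**Proof.** Let $p_k$ and $p_0$ be densities of $C^k$ and $C_0$ with respect to a common probability measure $\nu$. It will be shown that $\theta_n$ is linear at these copulas, with influence functions satisfying
$$L_k\sqrt{p_k}\to L_0\sqrt{p_0}\quad\text{in }L^2(\nu). \tag{E.1}$$

Granting this, let $T_k$ be the integral operator on $L^2(\nu)$ with kernel
$$\sqrt{p_k(z)}\,\Big\{e_z(u)-\int e_z\,dC^k-\dot C(z)L_k(u)\Big\}\sqrt{p_k(u)} .$$
Then $\mathfrak S(C^k)$ is distributed as the squared norm of $T_k$ applied to Gaussian white noise. Because $e_z$ and $\dot C$ are uniformly bounded, (E.1) implies that $T_k\to T_0$ in Hilbert–Schmidt norm. Hence $\mathfrak S(C^k)\rightsquigarrow\mathfrak S(C_0)$ and $\beta(C^k)\to\alpha$.

*Minimum distance estimator.* There are $\kappa>0$ and a weakly open neighborhood $\mathcal V$ of $C_0$ such that
$$\|C_\theta-C_0\|_{L^2(Q)}\ge\kappa\min(|\theta-\theta_0|,1),\qquad\theta\in\mathcal O,\ Q\in\mathcal V. \tag{E.2}$$
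For $\theta$ near $\theta_0$, this follows from differentiability and the continuity in $Q$ of $\Sigma_Q=\int\dot C^\top\dot C\,dQ$. The remaining $C_\theta$ lie in a compact set of copulas which excludes $C_0$. Since $C_0$ has full support, their $L^2(C_0)$ distance from $C_0$ is bounded below. This bound extends to $Q$ near $C_0$, because weak convergence is uniform over compact sets of continuous functions.

Let $C\in\mathcal V$ mimic $C_0$. With probability tending to one, $C_n\in\mathcal V$. Lemma 2 gives $M_n(0)=O_P(1)$, so $\|C_{\theta_n}-C_0\|_{L^2(C_n)}=O_P(n^{-1/2})$ by the triangle inequality. By (E.2), $n^{1/2}(\theta_n-\theta_0)$ is tight. It is then within $o_P(1)$ of the minimizer of the strictly convex quadratic in Lemma 2. Thus $\theta_n$ is linear at $C$, and $L_C$ is the centered version of
$$\Sigma_C^{-1}\int\dot C^\top(z)\,e_z\,dC(z).$$
Regularity follows from (D.1). Moreover, $L_0$ is bounded and $L_k\to L_0$ uniformly, which gives (E.1).

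*Moment estimators.* By the delta method, it is enough to consider one coefficient of one bivariate margin. Kendall's tau is a U-statistic whose influence function is the centered version of $8C(u,v)-4u-4v$. These functions are bounded and converge uniformly along the sequence.

The other two coefficients have the form (1), with $J=\Phi^{-1}$ or $J(u)=\sqrt{12}\,(u-1/2)$. The denominator is $n+O(\log n)$. The expansion of Ruymgaart et al. [6] holds for every continuous bivariate law, provided that $J$ is continuously differentiable and $|J^{(i)}(u)|\le K\{u(1-u)\}^{-i-a}$ for $i=0,1$ and some $a<1/4$. It gives the influence function
$$J(u)J(v)-r(C)+\omega_C(u)+\tilde\omega_C(v),$$
where
$$\omega_\sigma(u)=\int\{\mathbf 1(u\le x)-x\}J'(x)J(y)\,d\sigma(x,y)$$
and $\tilde\omega$ is defined symmetrically.

For both scores, $\sqrt{x(1-x)}\,J'(x)$ belongs to $L^{3/2}(0,1)$ and $J$ belongs to $L^6(0,1)$. Let $\sigma$ be a copula or the difference of two copulas. The inequalities of Minkowski and Hölder yield
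$$\|\omega_\sigma\|_{L^2(0,1)}\le\int\sqrt{x(1-x)}\,J'(x)|J(y)|\,d|\sigma|\le K\{|\sigma|([0,1]^2)\}^{1/6}. \tag{E.3}$$
Hence $\int(L_k-L_0)^2\,dC^k\to0$.

Furthermore, $L_0^2(u,v)\le b(u)+b(v)$ for some integrable $b$. The margins of $|C^k-C_0|$ have densities bounded by $2$ and masses tending to zero. Therefore
$$\int L_0^2(\sqrt{p_k}-\sqrt{p_0})^2\,d\nu\le\int\{b(u)+b(v)\}\,d|C^k-C_0|\to0,$$
and (E.1) follows. $\square$

By Theorem 2(a), no impostor belongs to $\mathcal C$. It only remains to exhibit a sequence to which Lemma 3 applies.

In case (a), use the copulas of Appendix A with $a\to0$. They are impostors, because $C_0(a,1-a,1,\dots,1)>0$. Since $c_0>0$, one has $g_1(x)\to0$ and $h_k(x)\to1$ for each $x<1$. Thus $\mathrm P\{U^2\le1-a,\ \pi_2(U)=U\}\to1$, which gives convergence in total variation.

In case (b), let $C$ mimic $C_0$, with $\Delta=C-C_0$ compactly supported in the open square. Integration by parts gives
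$$\int J(u)J(v)\,d(C-C_0)=\iint J'(u)J'(v)\Delta(u,v)\,du\,dv .$$
By mimicry and the symmetry of the concordance function, $\int C\,dC=\int C_0\,dC=\int C\,dC_0$. Kendall's tau therefore satisfies $\tau(C)-\tau(C_0)=4\iint c_0\Delta$. Now apply Proposition 1 with $b=0$ and $\varepsilon=1/k$, taking for $\psi$ a basis of the span of $c_0$ and the two functions $J'(u)J'(v)$.

## Appendix F. Proof of Theorem 5

Take $C_0=\Pi$. Conditions I and II hold, with scores $\dot l_{jk}(u)=J(u_j)J(u_k)$ for $j<k$. These orthonormal functions are also the influence functions of (1) at $\Pi$, so the estimator is regular. Since $|\int_0^zJ|\le1$,
$$|\dot C_{jk}(z)|\le\prod_{i\ne j,k}z_i. \tag{F.1}$$

*Part* (a). For $d=2$, use Theorem 4(b). For $d\ge3$, all van der Waerden coefficients of the impostors in Theorem 2(b) vanish, by symmetry or by independence. Lemma 3 then applies.

*Part* (b). Apply Proposition 1 with $\psi(u,v)=(J'(u)J'(v),1)$ and $b=(0,-\delta)$, for small $\delta>0$. This gives a bivariate impostor $D$ of $\Pi$ whose van der Waerden coefficient is zero and for which
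$$m=\int uv\,dD(u,v)=\iint D(u,v)\,du\,dv=1/4-\delta .$$
Let $C(u)=D(u_1,u_2)D(u_3,u_4)\cdots$, with a last factor $u_d$ if $d$ is odd. This copula mimics $\Pi$, and all its van der Waerden coefficients vanish. By Appendix E, the estimator is linear at $C$, so Theorem 3 applies.

The copula $D$ is not absolutely continuous, and it agrees with $\Pi$ near the boundary. It is thus neither Gaussian nor a Fréchet–Hoeffding bound. Its distance $\varepsilon_0$ from the bivariate Gaussian family is therefore positive, and $\|C-C_\theta\|\ge\varepsilon_0$ for all $d$ and $\theta$.

The process $Z$ of Theorem 3 is a sum of at most $d^2$ terms:
$$Z(z)=\mathbb B(z)-\sum_j\mathbb B_j(z_j)\prod_{i\ne j}z_i-\sum_{j<k}\dot C_{jk}(z)\Theta_{jk}.$$
Here $\mathbb B(z)=\mathbb G_C\mathbf 1(\cdot\le z)$, the $\mathbb B_j$ are its margins, and the variances of the $\Theta_{jk}$ are bounded by an absolute constant in view of (E.3). Below, $K$ denotes constants that do not depend on $d$.

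On the support of $C$, one has $\operatorname{var}\mathbb B(z)\le C(z)=\Pi(z)$. Together with (F.1), this bounds the variance of each term by $K$ times a product of at least $d-2$ distinct coordinates of $z$. The $C$-integral of such a product is at most $m^{\lfloor d/2\rfloor-2}$. Consequently,
$$\mathrm E\,\mathfrak S(C)\le Kd^4m^{d/2}. \tag{F.2}$$

Now consider the same decomposition under $\Pi$. The variable $\int\mathbb B^2\,d\Pi$ has mean $2^{-d}-3^{-d}$ and variance
$$2\iint\{\Pi(z\wedge z')-\Pi(z)\Pi(z')\}^2\,dz\,dz'\le2\cdot6^{-d}.$$
Moreover, $\mathrm E\int(Z-\mathbb B)^2\,d\Pi\le Kd^43^{-d}$ by (F.1). Hence $2^d\mathfrak S(\Pi)\to1$ in probability as $d\to\infty$. Since $q_\alpha>0$ for each $d$, there is a constant $\kappa_\alpha>0$ such that $q_\alpha\ge\kappa_\alpha2^{-d}$ for all $d$.

Markov's inequality and (F.2) now give
$$\beta(C)\le K\kappa_\alpha^{-1}d^4(2\sqrt m)^d .$$
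As $m<1/4$, the claim holds with any $\rho\in(2\sqrt m,1)$.
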